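# PROJECTIONS ONTO CLOSED CONVEX SETS AND A MEAN VALUE PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-mapping $F$ of a real Hilbert space $X$ has the mean value property if each segment $[x,y]$ contains a point $z$ with $z-F(z)$ orthogonal to $F(x)-F(y)$. Domokos, Ingram, and Marsh characterized metric projections onto closed convex sets as the idempotent mappings with closed image that have this property and are affine on certain segments. We remove the closedness assumption, and we replace affinity by a Hölder estimate of any exponent $\alpha>1/2$, uniform over such segments with a common initial point. If $F$ is $\alpha$-Hölder on every segment, idempotence is also unnecessary. In finite dimensions, continuity and the mean value property alone suffice. Every infinite dimensional $X$ admits a $1/2$-Hölder retraction that has the mean value property and a nonconvex image, so the restrictions on the exponent and on the dimension are sharp.

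*Mathematics Subject Classification.* Primary 52A27; Secondary 41A50, 46C05, 54F45.

*Key words and phrases.* Metric projection, mean value property, Hölder retraction, topological dimension.

## 1. Introduction

Throughout, $X$ is a real Hilbert space. A set $C\subset X$ is a *Chebyshev set* if every point of $X$ has exactly one nearest point in $C$. Nonempty closed convex sets are Chebyshev, and we reserve the term *metric projection* for their nearest point mappings. In a recent preprint, Bardamov and Skvortsov [2] construct nonconvex Chebyshev sets in every infinite dimensional Hilbert space. A characterization of metric projections therefore has two separate things to deliver: the nearest point property, and the convexity of the image.

We recall two classical results.

**Theorem 1.1.** [4, Ch. 4 and 5] *Let $C$ be a nonempty closed convex set with metric projection $P$. For $x\in X$ and $p\in C$, we have $p=P(x)$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in C$. The mapping $P$ is $1$-Lipschitz.*

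**Theorem 1.2.** [1], [4, 12.8] *A Chebyshev set in $X$ whose nearest point mapping is continuous is convex.*

For a mapping $F\colon X\to X$ with image $C=F(X)$, Domokos, Ingram, and Marsh [5] introduced the following properties.

(F1) $F\circ F=F$.

(F2) If $x\notin C$, $y\in C$, and $\langle x-F(x),y-F(x)\rangle\ge0$, then $F(tx+(1-t)y)=tF(x)+(1-t)y$ for $0\le t\le1$.

(F3) If $x,y\in\overline{X\setminus C}$ and $F$ is affine on $[x,y]$, then both $x-F(x)$ and $y-F(y)$ are orthogonal to $F(x)-F(y)$.

(F4) Each segment $[x,y]$ contains a point $z$ with $\langle z-F(z),F(x)-F(y)\rangle=0$.

Their main theorem extends a characterization of projections onto cones due to Ingram and Marsh [11].

**Theorem 1.3.** [5, Theorem 4.3] *A mapping $F\colon X\to X$ with closed image is a metric projection if and only if it satisfies* (F1), (F2), *and one of* (F3) *and* (F4).

They also state a version for continuous mappings [5, Theorem 4.4]. It retains (F1) and (F4), and replaces (F2) by a property (F2′), which confines the images of certain segments $[x,y]$ to the triangle with vertices $x$, $F(x)$, and $y$.

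The other closely related characterizations use a differential equation. Zarantonello [13, Theorem 4.1] showed that the metric projections are the Lipschitz solutions of $\nabla\frac12\|x-F(x)\|^2=x-F(x)$. Bauschke, Bui, and Wang [3, Theorem 3.2] showed that they are the monotone solutions, with the gradient taken in the Gâteaux sense.

Our aim is to show that, once the mean value property (F4) is assumed, the geometric requirements (F2) and (F2′) can be replaced by regularity alone. Sections 2 and 3 contain the tools, and in Section 4 we prove three characterizations.

- Theorem 4.1 assumes (F1) and (F4), but neither continuity nor a closed image. The identity in (F2) is replaced by a Hölder estimate of exponent $\alpha>1/2$, with a constant depending only on $x$, or by a still weaker condition.
- Theorem 4.2 shows that (F4) alone suffices for mappings that are Hölder of exponent greater than $1/2$ on each segment. Here too a weaker condition is enough.
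- Theorem 4.3 shows that (F4) alone suffices for continuous mappings whose image lies in a finite dimensional subspace. Its proof uses dimension theory.

In Section 5, we show that in every infinite dimensional space the first two results fail for $\alpha=1/2$, and the third fails without the restriction on the image. Theorem 4.3 contradicts the planar construction in [5, Example 5.3], and we check directly that this construction does not satisfy (F4).

## 2. Preliminaries

Given $F\colon X\to X$, we write
$$C=F(X),\qquad r(x)=\|x-F(x)\|,\qquad U=\{x\mid r(x)>0\},$$
and $w(x)=(x-F(x))/r(x)$ for $x\in U$. The first observation is well known; see [13, §1].

**Observation 2.1.** *The mapping $F$ is a metric projection if and only if $\langle x-F(x),y-F(x)\rangle\le0$ for all $x\in X$ and $y\in C$.*

*Proof.* The inequality holds for all $y\in C$ exactly when it holds for all $y$ in the closed convex hull of $C$. Apply Theorem 1.1 to that set. □

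**Observation 2.2.** *Suppose that $F$ is continuous on each line, and that for each $x\in U$ we have $F(x+tw(x))=F(x)$ whenever $|t|$ is small enough. Then $F$ is idempotent, and*
$$F(F(x)+tw(x))=F(x)\quad\text{for all }x\in U,\ t\ge0.\tag{1}$$
*If also $r(x)=\operatorname{dist}(x,C)$ for all $x$, then $F$ is a metric projection.*

*Proof.* Let $x\in U$, $p=F(x)$, and $v=w(x)$. The set $A=\{t>0\mid F(p+tv)=p\}$ contains $r(x)$ and is closed in $(0,\infty)$. If $t\in A$, then $p+tv\in U$ and $w(p+tv)=v$, so $A$ is also open. Hence $A=(0,\infty)$, and $F(p)=p$ by continuity on the line. This proves (1) and idempotence.

Under the last hypothesis, $t\le\|p+tv-y\|$ for $y\in C$ and $t>0$. Squaring gives $2t\langle v,y-p\rangle\le\|y-p\|^2$. Letting $t\to\infty$, we get $\langle v,y-p\rangle\le0$, and Observation 2.1 applies. □

**Observation 2.3.** *Let $F$ be continuous and satisfy* (F4). *For $a\in U$ and $\varepsilon>0$, there is an open ball $V\subset U$ about $a$ such that*
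$$|\langle w(a),F(x)-F(y)\rangle|\le\varepsilon\|F(x)-F(y)\|\quad\text{for all }x,y\in V.$$

*Proof.* Choose $V$ so that $\|w(z)-w(a)\|\le\varepsilon$ for $z\in V$. By (F4), $F(x)-F(y)$ is orthogonal to $w(z)$ for some $z\in V$. □

We now introduce the substitutes for (F2). We say that $F$ has *null square variation* on a segment if, for every $\varepsilon>0$, the segment can be divided into finitely many closed subsegments $I_k$ with
$$\sum_k(\operatorname{diam}F(I_k))^2<\varepsilon^2.\tag{2}$$
This property passes to subsegments. It implies continuity on the segment, since each diameter in (2) is less than $\varepsilon$. Division into equal parts shows that it holds whenever $F$ is Hölder of exponent greater than $1/2$ on the segment.

For $x\notin C$, let
$$T(x)=\{y\in C\mid\langle x-F(x),y-F(x)\rangle>0\text{ and }\|x-y\|<2r(x)\}.$$
The two properties below, in which $0<\alpha\le1$, concern only segments that already occur in (F2).

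(F2$_\alpha$) For each $x\notin C$, there is a constant $M$ such that, for all $y\in T(x)$ and $s,t\in[0,1]$,
$$\|F(x+s(y-x))-F(x+t(y-x))\|\le M|s-t|^\alpha.$$

(F2″) For each $x\notin C$, the mapping $F$ has null square variation on $[x,y]$ for every $y\in T(x)$, and $F(x+t(y-x))\to F(x)$ as $t\downarrow0$, uniformly for $y\in T(x)$.

Property (F2) implies every (F2$_\alpha$), with $M=3r(x)$, because $\|y-F(x)\|\le3r(x)$ for $y\in T(x)$. In turn, (F2$_\alpha$) implies (F2″) when $\alpha>1/2$. Every mapping that is $\alpha$-Hölder on $X$ satisfies (F2$_\alpha$).

For the finite dimensional theorem, we need three standard facts. Here $\dim$ is topological dimension, with $\dim\emptyset=-1$, and $\mathcal H^s$ is Hausdorff outer measure, with $\mathcal H^0$ the counting measure.

(D1) A compact metric space of finite dimension $d\ge1$ contains a compact connected set of dimension $d$ that is not disconnected by any closed subset of dimension at most $d-2$. This is the Cantor manifold theorem [10, Ch. VI].

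(D2) If $L$ is a compact metric space with $\dim L\le m$, then every continuous mapping from a closed subset of $L$ into the sphere $S^m$ extends continuously to $L$ [10, Ch. VI].

(D3) If $A\subset\mathbb R^n$, $1\le s\le n$, and $\mathcal H^s(A)=0$, then $\mathcal H^{s-1}(A\cap H)=0$ for almost every hyperplane $H$ with a given normal [12, Theorem 7.7].

The next lemma is a special form of Vaĭnšteĭn's refinement of the Hurewicz theorem on dimension-lowering mappings; see [7, §4.3]. We include a proof.

**Lemma 2.1.** *Let $L\subset\mathbb R^n\times\mathbb R^n$ be compact, let $L_p=\{v\mid(p,v)\in L\}$, and let $Y_j=\{p\mid\dim L_p\ge j\}$. If $0\le k\le n$ and $\mathcal H^{k-j}(Y_j)=0$ for $j=0,\dots,k$, then $\dim L\le k-1$.*

*Proof.* We use induction on $k$. The hypothesis includes $Y_k=\emptyset$, so $L$ is empty when $k=0$.

Let $k\ge1$, and suppose that $d=\dim L\ge k$. Take $K\subset L$ as in (D1). Since $Y_k=\emptyset$, two points of $K$ have different first coordinates. By (D3), these first coordinates are strictly separated by a hyperplane $H$ with $\mathcal H^{k-1-j}(Y_j\cap H)=0$ for $j=0,\dots,k-1$. By induction, $L\cap(H\times\mathbb R^n)$ has dimension at most $k-2\le d-2$. But its intersection with $K$ disconnects $K$, a contradiction. □

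## 3. Properties of mappings that satisfy (F4)

We first show that (F4) determines how $r$ changes along a segment of null square variation.

**Theorem 3.1.** *Let $F$ satisfy* (F4) *and have null square variation on $[x,x+e]$. Write $z_s=x+se$. Then*
$$r(z_t)^2-r(x)^2=2\int_0^t\langle z_s-F(z_s),e\rangle\,ds\quad\text{for }0\le t\le1.\tag{3}$$
*Moreover, $|r(x+e)-r(x)|\le\|e\|$.*

*Proof.* The integrand is continuous. By passing to subsegments, it is enough to prove (3) for $t=1$. Take a division satisfying (2). Let $[a,b]$ be one of its pieces, let $J\subset[0,1]$ be the corresponding parameter interval, and let $D=\operatorname{diam}F([a,b])$.

By (F4), there is $c\in[a,b]$ with $c-F(c)$ orthogonal to $F(a)-F(b)$. Therefore
$$\begin{aligned}\|b-F(b)\|^2-\|b-F(a)\|^2&=\langle2b-F(a)-F(b),\,F(a)-F(b)\rangle\\&=\langle2(b-c)+2F(c)-F(a)-F(b),\,F(a)-F(b)\rangle.\end{aligned}$$
This has absolute value at most $2D\|b-a\|+2D^2$. Also,
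$$\|b-F(a)\|^2-\|a-F(a)\|^2=2\int_J\langle z_s-F(a),e\rangle\,ds,$$
and replacing $F(a)$ by $F(z_s)$ changes the right side by at most $2D\|b-a\|$. Hence
$$\Big|r(b)^2-r(a)^2-2\int_J\langle z_s-F(z_s),e\rangle\,ds\Big|\le4D\|b-a\|+2D^2.$$
Summing over the pieces, the two sides of (3) differ by at most $4\varepsilon\|e\|+2\varepsilon^2$. Since $\varepsilon$ is arbitrary, (3) holds.

By (3), for each $\delta>0$ the derivative of $t\mapsto(r(z_t)^2+\delta)^{1/2}$ is at most $\|e\|$ in absolute value. Integrating and letting $\delta\to0$ gives the last assertion. □

For a mapping that is only continuous, the errors $D^2$ need not have a small sum, and we argue topologically instead. In the rest of this section, $X=\mathbb R^n$ with $n\ge1$, and
$$\Lambda(x)=(F(x),w(x))\quad\text{for }x\in U.$$

**Lemma 3.1.** *Let $F\colon\mathbb R^n\to\mathbb R^n$ be continuous and satisfy* (F4). *Then $\dim\Lambda(B)\le n-1$ for every compact set $B\subset U$.*

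*Proof.* We apply Lemma 2.1 with $L=\Lambda(B)$ and $k=n$. The set $L_p$ consists of unit vectors, and the unit sphere of a $j$-dimensional subspace has dimension $j-1$. So, if $p\in Y_j$, then $L_p$ contains $j+1$ linearly independent vectors. In particular, $Y_n=\emptyset$.

Fix $0\le j\le n-1$. Let $Z$ be the set of tuples $(a_0,\dots,a_j)\in U^{j+1}$ for which $w(a_0),\dots,w(a_j)$ are linearly independent. For such a tuple, let $W$ be the span of these vectors, and let $\pi$ be the orthogonal projection onto $W$. There is $\kappa>0$ such that
$$\kappa\|\pi v\|\le\max_i|\langle w(a_i),v\rangle|\quad\text{for all }v\in\mathbb R^n.$$
Choose balls $V_i$ about $a_i$ by Observation 2.3, with $\varepsilon=\kappa/2$, and put
$$Q=F(V_0)\cap\dots\cap F(V_j).$$
For $p,p'\in Q$, we get $\|\pi(p-p')\|\le\frac12\|p-p'\|$, and so
$$\|p-p'\|\le2\|(I-\pi)(p-p')\|.$$
Thus $Q$ is a Lipschitz image of a subset of $W^\perp$. Since $W^\perp$ has dimension $n-j-1$, we have $\mathcal H^{n-j}(Q)=0$.

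Countably many of the products $V_0\times\dots\times V_j$ cover $Z$. Each $p\in Y_j$ is the common value of $F$ on the entries of some tuple in $Z$, so it lies in one of the corresponding sets $Q$. Hence $\mathcal H^{n-j}(Y_j)=0$. □

**Theorem 3.2.** *Let $F\colon\mathbb R^n\to\mathbb R^n$ be continuous and satisfy* (F4). *For each $a\in U$, we have $F(a+tw(a))=F(a)$ whenever $|t|$ is small enough.*

*Proof.* If $n=1$, Observation 2.3 with $\varepsilon=1/2$ shows that $F$ is constant near $a$. Let $n\ge2$. Take any $\rho>0$ so small that $x\in U$ and $\langle w(x),w(a)\rangle>0$ whenever $\|x-a\|\le\rho$. Fix $\sigma\in\{-1,1\}$, and consider the half-ball
$$B=\{x\mid\|x-a\|\le\rho,\ \sigma\langle x-a,w(a)\rangle\ge0\}.$$
Its boundary $\operatorname{bd}B$ is the union of a flat disk $D$ centered at $a$ and a closed hemisphere $S$. Each $x\in B$ lies on the line $F(x)+\mathbb Rw(x)$, which meets the hyperplane of $D$ exactly once. So $\Lambda$ is one-to-one on $D$.

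We claim that $\Lambda(a)\in\Lambda(S)$. Suppose not. Since $\Lambda(S)$ is compact, there is a smaller, relatively open disk $D'\subset D$ centered at $a$ with $\Lambda(D')\cap\Lambda(S)=\emptyset$. Collapsing $(\operatorname{bd}B)\setminus D'$ to a point gives a mapping $h\colon\operatorname{bd}B\to S^{n-1}$ of degree $\pm1$.

If two distinct points of $\operatorname{bd}B$ have the same image under $\Lambda$, then neither lies in $D'$, so they have the same image under $h$. Therefore $h=g\circ\Lambda$ for a mapping $g\colon\Lambda(\operatorname{bd}B)\to S^{n-1}$. This mapping is continuous, because a continuous surjection between compact metric spaces is a quotient mapping. By Lemma 3.1 and (D2), $g$ extends continuously to $\Lambda(B)$. Then $h$ extends continuously to the topological ball $B$, which is impossible for a mapping of nonzero degree. This proves the claim.

Take $x\in S$ with $\Lambda(x)=\Lambda(a)$. Then $x$ lies on $F(a)+\mathbb Rw(a)=a+\mathbb Rw(a)$, so $x=a+\sigma\rho w(a)$. Thus $F(a+\sigma\rho w(a))=F(a)$ for both signs and all small $\rho$. □

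## 4. Characterizations

A metric projection is idempotent and $1$-Lipschitz, and it satisfies (F4) by Theorem 1.3. So only sufficiency needs proof in this section. We begin with the strengthening of Theorem 1.3.

**Theorem 4.1.** *A mapping $F\colon X\to X$ is the metric projection onto a closed convex set if and only if it satisfies* (F1), (F2″), *and* (F4). *In particular, for each $\alpha\in(1/2,1]$, metric projections are characterized by* (F1), (F2$_\alpha$), *and* (F4).

*Proof.* By (F1), $r$ vanishes exactly on $C$. We use the identity
$$\|x-y\|^2-r(x)^2=\|y-F(x)\|^2-2\langle x-F(x),y-F(x)\rangle.\tag{4}$$

First we show that $r(x)=\operatorname{dist}(x,C)$ for all $x$. Otherwise, there are $x\notin C$ and $y\in C$ with $\|x-y\|<r(x)$. By (4), $y\in T(x)$. Then (F2″) and Theorem 3.1 give $r(x)=r(x)-r(y)\le\|x-y\|$, a contradiction. It follows also that $C$ is closed.

Next, let $x\in X$, and let $y_k\in C$ satisfy $\delta_k=\|x-y_k\|^2-r(x)^2\to0$. We show that $y_k\to F(x)$. This is clear for $x\in C$, so assume that $x\notin C$. Fix $0<t<1$, and put
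$$\eta(t)=\sup_{y\in T(x)}\|F(x+t(y-x))-F(x)\|,$$
with $\eta(t)=0$ if $T(x)$ is empty. Consider $k$ so large that $\|x-y_k\|<2r(x)$.

If $y_k\notin T(x)$, then (4) gives $\|y_k-F(x)\|^2\le\delta_k$. If $y_k\in T(x)$, let $z_k=x+t(y_k-x)$ and $p_k=F(z_k)$. For every $p\in X$,
$$\|z_k-p\|^2=(1-t)\|x-p\|^2+t\|y_k-p\|^2-t(1-t)\|x-y_k\|^2.$$
Since $\|z_k-p_k\|\le\|z_k-y_k\|$, we obtain
$$(1-t)\|x-p_k\|^2+t\|y_k-p_k\|^2\le(1-t)\|x-y_k\|^2.$$
As $\|x-p_k\|\ge r(x)$, this gives $t\|y_k-p_k\|^2\le\delta_k$. In both cases,
$$\|y_k-F(x)\|\le\sqrt{\delta_k/t}+\eta(t).$$
Let $k\to\infty$, and then $t\to0$. By (F2″), $y_k\to F(x)$.

Applied to constant sequences, this shows that $C$ is a Chebyshev set with nearest point mapping $F$. If $x_k\to x$, then $\|x-F(x_k)\|\le r(x)+2\|x-x_k\|$, so it also shows that $F(x_k)\to F(x)$. By Theorem 1.2, $C$ is convex. □

**Corollary 4.1.** *Theorem 1.3 holds without the assumption that the image is closed.*

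*Proof.* The case of (F4) is contained in Theorem 4.1. Assume (F1), (F2), and (F3), and suppose that $\langle x-F(x),y-F(x)\rangle>0$ for some $x\in X$ and $y\in C$. Then $x\notin C$, and $F$ is affine on $[x,y]$. The midpoint $m$ of this segment has $m-F(m)=\frac12(x-F(x))\ne0$, so $m\notin C$. By (F3), $x-F(x)$ is orthogonal to $F(m)-F(x)=\frac12(y-F(x))$, a contradiction. So Observation 2.1 applies. □

If the regularity holds on all segments, then neither idempotence nor any uniformity is needed. After Theorem 3.1, the proof uses a type of argument familiar from the study of distance functions; compare [8], and the use of Ekeland's principle in [3, Proposition 3.6].

**Theorem 4.2.** *A mapping $F\colon X\to X$ is the metric projection onto a closed convex set if and only if it satisfies* (F4) *and has null square variation on every segment.*

*Proof.* By Theorem 3.1, $r$ is $1$-Lipschitz on $X$, and its derivative at $x\in U$ in the direction $e$ is $\langle w(x),e\rangle$.

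Fix $x\in U$, $0<\rho<r(x)$, and $\sigma\in\{-1,1\}$. Put $f=\sigma r$ and $v=\sigma w(x)$. The closed ball $B$ of radius $\rho$ about $x$ lies in $U$, and $f$ is bounded and continuous on $B$. For $0<\theta<1$, Ekeland's principle [6] provides $y\in B$ with
$$f(y)\ge f(x)+\theta\|y-x\|,\qquad f(z)\le f(y)+\theta\|z-y\|\ \text{ for all }z\in B.$$
The derivative of $f$ at $y$ in the unit direction $\sigma w(y)$ is $1>\theta$, so $y$ is not interior to $B$. Thus $y=x+\rho e_\theta$ with $\|e_\theta\|=1$, and $f(y)\ge f(x)+\theta\rho$.

For $0<t<\rho$, the Lipschitz property gives $f(x+te_\theta)\ge f(x)+t-(1-\theta)\rho$. Hence
$$t\|e_\theta+v\|\ge f(x+te_\theta)-f(x-tv)\ge t-(1-\theta)\rho+f(x)-f(x-tv).$$
Divide by $t$, let $\theta\to1$, and then let $t\to0$. We get $\liminf_{\theta\to1}\|e_\theta+v\|\ge2$, so $e_\theta\to v$ by the parallelogram law. Therefore $f(x+\rho v)=f(x)+\rho$.

We have shown that $r(x+tw(x))=r(x)+t$ for $|t|<r(x)$. At each such point $x'=x+tw(x)$, the derivative of $r$ in the direction $w(x)$ is $1$. So $w(x')=w(x)$, and
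$$F(x')=x'-r(x')w(x)=F(x).$$
By Observation 2.2, $F$ is idempotent. Then $r$ vanishes on $C$ and is $1$-Lipschitz, so $r(x)\le\operatorname{dist}(x,C)$ for all $x$. The reverse inequality holds because $F(x)\in C$. The last part of Observation 2.2 completes the proof. □

The third characterization removes both (F1) and (F2′) from [5, Theorem 4.4] in finite dimensions.

**Theorem 4.3.** *Let $F\colon X\to X$ be continuous, with image contained in a finite dimensional subspace. Then $F$ is the metric projection onto a closed convex set if and only if it satisfies* (F4).

*Proof.* Suppose first that $X=\mathbb R^n$. By Theorem 3.2 and Observation 2.2, $F$ is idempotent and satisfies (1). So $C$ is the fixed point set of $F$, and it is closed. By Observation 2.2, it remains to show that $F(x)$ is a nearest point of $C$ to each $x\notin C$.

Let $p$ be a nearest point of $C$ to $x$, and let $u=(x-p)/\|x-p\|$. Put $x_k=p+t_ku$, where $0<t_k<\|x-p\|$ and $t_k\to0$. Then $\operatorname{dist}(x_k,C)=t_k$. Write $p_k=F(x_k)$, $r_k=r(x_k)$, and $w_k=w(x_k)$. We have
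$$p_k\to p,\qquad r_k\ge t_k,\qquad p_k-p=t_ku-r_kw_k.$$
In particular, $\|p_k-p\|\le2r_k$. Passing to a subsequence, assume that $w_k$ converges to a unit vector $v$.

By (1), $F(p_k+w_k)=p_k$, and so $F(p+v)=p$. Thus $p+v\in U$ and $w(p+v)=v$. Apply Observation 2.3 at $p+v$ to the points $p_k+w_k$ and $p+v$. Together with $\|p_k-p\|\le 2r_k$, it yields
$$\frac{t_k}{r_k}\langle v,u\rangle-\langle v,w_k\rangle=\frac{\langle v,p_k-p\rangle}{r_k}\longrightarrow0.$$
Since $\langle v,w_k\rangle\to1$ and $0<t_k/r_k\le1$, we must have $\langle v,u\rangle=1$, that is, $v=u$. Now (1), applied at $p+u$, gives $F(p+tu)=p$ for all $t\ge0$. Hence $F(x)=p$.

In the general case, let $x,y\in X$. The span of $C\cup\{x,y\}$ is finite dimensional and is mapped into itself by $F$. By the first case, the restriction of $F$ to it is a metric projection. So $\langle x-F(x),F(y)-F(x)\rangle\le0$, and Observation 2.1 applies. □

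## 5. Examples

The first example shows that, in infinite dimensions, Hölder exponent $1/2$ is insufficient in Theorems 4.1 and 4.2. It also shows that Theorem 4.3 needs its restriction on the image, even when (F1), (F3), and (1) are added. Cutting off a function when its integral reaches a prescribed level is a familiar way to build retractions in $L^1[0,1]$; see [9] for background on retraction problems. What matters here is that in $L^2$ every cutoff rule satisfies (F4).

**Example 5.1.** *Let $X$ be infinite dimensional. There are two mappings of $X$ into itself, neither a metric projection, that satisfy* (F1), (F3), (F4), (1), *and*
$$\|F(x)-F(y)\|^2\le6\|x-y\|\quad\text{for all }x,y\in X.$$
*The image of one is the closed unit ball. The image of the other is closed and nonconvex.*

*Proof.* Identify $X$ with $H\oplus H$, where $H$ is an orthogonal sum of suitably many copies of $L^2[0,1]$, and write $x=(x_1,x_2)$. For $0\le s\le1$, let $P_s$ multiply every component function by the indicator of $[0,s]$. These orthogonal projections increase from $P_0=0$ to $P_1=I$, and $s\mapsto P_sx$ is continuous.

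Fix $\kappa\in\{0,1\}$, and let
$$q(x)=\|x\|+\kappa\min\{\|x_1\|,\|x_2\|\}.$$
The function $q$ is $2$-Lipschitz and positively homogeneous. For $s\le t$, we have $q(P_tx)-q(P_sx)\ge\|P_tx\|-\|P_sx\|\ge0$. If also $q(P_tx)\le1$, then
$$\|P_tx-P_sx\|^2=\|P_tx\|^2-\|P_sx\|^2\le2\big(q(P_tx)-q(P_sx)\big).\tag{5}$$
Define
$$\tau(x)=\max\{s\in[0,1]\mid q(P_sx)\le1\},\qquad F(x)=P_{\tau(x)}x.$$
If $q(x)\le1$, then $\tau(x)=1$ and $F(x)=x$. Otherwise $\tau(x)<1$ and $q(F(x))=1$. So (F1) holds, and $C=\{x\mid q(x)\le1\}$.

Let $x,y\in X$ be labeled so that $s=\tau(x)\le t=\tau(y)$. Then $F(x)-F(y)$ lies in the range of $P_t$, and $y-F(y)$ is orthogonal to that range. So (F4) holds with $z=y$.

With the same labeling,
$$\|F(y)-F(x)\|^2=\|P_s(y-x)\|^2+\|P_ty-P_sy\|^2.$$
The first term is at most $2\|x-y\|$, since $P_sx$ and $P_sy$ lie in the unit ball. The second vanishes if $s=t$. If $s<t$, then $q(P_sx)=1\ge q(P_ty)$, so (5) bounds it by $2(q(P_sx)-q(P_sy))\le4\|x-y\|$. This proves the Hölder estimate.

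To verify (1), let $x\notin C$, $s=\tau(x)$, and $y=F(x)+\lambda w(x)$ with $\lambda\ge0$. Then $P_sy=F(x)$, so $q(P_sy)=1$ and $\tau(y)\ge s$. By (5), $F(y)=P_sy=F(x)$.

For (F3), we note that the set $\{q=1\}$ contains no nondegenerate segment. If it did, then on some subsegment we would have $\|x\|=1-\kappa\|x_i\|$ for a fixed $i$. The norm would be both convex and concave there, so the subsegment would lie on a ray from $0$. But $q$ takes the value $1$ only once on such a ray.

Now let $F$ be affine on $[x,y]$. If an endpoint lies outside $C$, then $F$ maps a neighborhood of that endpoint into $\{q=1\}$, which forces $F(x)=F(y)$. Otherwise $x-F(x)=y-F(y)=0$. In both cases, the conclusion of (F3) holds.

For $\kappa=0$, the image is the unit ball. If $\|x\|>1$, then $\|x-F(x)\|^2=\|x\|^2-1>(\|x\|-1)^2$, so $F(x)$ is not the nearest point. For $\kappa=1$, let $e$ be a unit vector of $H$. The points $(e,0)$ and $(0,e)$ lie in $C$, while at their midpoint $q=1/\sqrt2+1/2>1$. So $C$ is not convex. □

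**Example 5.2.** *Continuity cannot be omitted from Theorem 4.3, property* (F1) *cannot be omitted from Theorem 4.1, and property* (F4) *cannot be omitted from any of the three theorems.*

*Proof.* We give three mappings of $\mathbb R^2$, none of which is a metric projection.

First, let $F(x)=x$ for $\|x\|\le1$, and $F(x)=0$ otherwise. For any $x$ and $y$, either one of them is fixed or $F(x)=F(y)$. So (F4) holds, as does (F1).

Second, let $F(x)=x$ if $\|x\|$ is rational, and $F(x)=-x$ otherwise. Every nondegenerate segment contains a fixed point, so (F4) holds. Since $F$ is onto, (F2″) holds vacuously.

Third, the linear mapping $F(s,t)=(s+t,0)$ is Lipschitz and satisfies (F1) and (F2). □

Property (F3) cannot take the place of (F4) in these theorems either. The radial retraction onto a filled ellipse in [5, Example 5.1] is Lipschitz and satisfies (F1) and (F3), but it is not a metric projection.

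Finally, we return to [5, Example 5.3]. The mapping there is a continuous retraction of the plane onto a filled ellipse, given outside the ellipse by
$$F(\cosh u\cos v,\ \sinh u\sin v)=(\sqrt2\cos v,\ \sin v),\qquad u>a,$$
where $\cosh a=\sqrt2$ and $\sinh a=1$. Let $x$ have coordinates $u>a$ and $0<v<\pi/2$. The tangent vector to the ellipse at $F(x)$ is $(-\sqrt2\sin v,\cos v)$, and
$$\langle x-F(x),(-\sqrt2\sin v,\cos v)\rangle=(1-\cosh(u-a))\sin v\cos v\ne0.$$
Varying $v$ slightly, we see that the conclusion of Observation 2.3 fails at $x$. So this mapping does not satisfy (F4). The point $z$ produced in [5] need not lie on the segment $[x,y]$. The assertion made there, that (F1) and (F4) are insufficient, is nevertheless true, by Examples 5.1 and 5.2. By Theorem 4.3 and Example 5.1, a continuous example exists precisely when $X$ is infinite dimensional.
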